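\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\p}{\mathsf{P}}
\newcommand{\e}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ent}{\widehat{H}_{n,k}}
\newcommand{\risk}{\mathsf{R}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\Large\bf Exact Minimax Risk of Conditional Shannon Entropy\\[1mm]
Estimation under a Logarithmic Moment Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

{\small
{\bf Abstract}
Let $X$ have a density $f$ in $\R^d$ and let $Y$ take $m\geq2$ values. Bulinski and Kozhevin proved that a $k$-nearest neighbor estimate of $H(Y|X)$, with $k\propto n^\alpha$ and $0<\alpha<1$, is $L^2$-consistent if the joint density is positive and $C_0$-constricted and $\e|\log f(X)|^p<\infty$ for some $p>2$. We find the best accuracy that such conditions permit. Consider the positive $C_0$-constricted laws with $\e|\log f(X)|^p\leq L$, where $p>0$ and $L$ exceeds the infimum $L_*$ of this moment. For fixed parameters, the minimax root mean square error is asymptotic to $\frac12 b_n\log m$, where $b_n=(L-L_*)((d+1)/\log n)^p$. A simple modification of the nearest neighbor estimate attains this bound. The maximal error of the original estimate is asymptotic to $\varkappa(1-\alpha)^{-p}b_n$. Here $\varkappa\geq\log m$, and $\varkappa\sim\log(m\tau_d)$ as $m+d\to\infty$, $\tau_d$ being the strict kissing number. If $f$ is known, the minimax constant $\frac12\log m$ drops to $\max_{K\geq1}(K/(K+1))^p\cE_K$, where $\cE_K$ is the error of the best uniform approximation of the entropy function by polynomials of degree $K$.
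}

\section{Introduction}

Conditional entropy measures the uncertainty that remains in a response once the factors have been observed, and its estimates are used to decide which factors are relevant. In classification the response is discrete and the factors are usually continuous. Estimates of information characteristics for such mixed pairs are studied, e.g., in \cite{Bek}, \cite{BK}, \cite{Gao}, \cite{Moon}. The estimate of Bulinski and Kozhevin \cite{BK} counts, for each observation, the nearest neighbors having the same response. Its asymptotic unbiasedness and $L^2$-consistency are proved in \cite{BK} under a weak smoothness condition and a logarithmic moment condition on the density of the factors. No convergence rate is given there.

Minimax results for related continuous functionals are known under stronger tail assumptions. Han, Jiao, Weissman and Wu \cite{HJWW} found the minimax rate for the differential entropy of smooth densities with compact support or light tails. Nearest neighbor estimates are shown to be nearly optimal in \cite{JGH} and \cite{ZL}, and the latter paper also treats polynomial tails. For efficient estimation under higher smoothness see \cite{BS}. For the entropy of a law on a countable set, moment conditions on the log-probabilities are known to lead to logarithmic rates, see \cite{AK}, \cite{Cohen}. These two papers are the closest analogues of our setting. We are not aware of an earlier minimax result under the conditions of \cite{BK}.

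Our goal is to determine how far the results of \cite{BK} can be improved under their own hypotheses. We find the asymptotics, including the constant factor, of three quantities: the minimax risk, the maximal risk of the estimate of \cite{BK}, and the minimax risk when the law of the factors is known. They have the same logarithmic order, so the estimate of \cite{BK} is rate optimal. The three constants are different. The first depends on the response only through $\frac12\log m$, where $m$ is the number of its values. The second is at least twice as large and is governed by the kissing number of $\R^d$. The third is smaller than the first and is determined by polynomial approximation of a {\it finite} degree, which depends on the order of the moment.

Several of our tools come from earlier work. Lower bounds by moment matching, and upper bounds by unbiased estimation of an approximating polynomial, go back to \cite{LNS}, \cite{CL}. They were applied to entropy in \cite{JVHW}, \cite{WY}, \cite{HJWW}, and priors concentrated mostly near the origin occur in the last two papers. Covering arguments were used to bound the bias of nearest neighbor entropy estimates in \cite{JGH}. The connection between weak type inequalities and kissing numbers is due to Aldaz \cite{Aldaz}. For the description of smoothness by ball averages see \cite{Dai}.

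Let $M$ be a set of $m\geq2$ elements. All the laws $P$ of a pair $(X,Y)\in\R^d\times M$ considered below have densities $f_y$, $y\in M$, that is,
$$
\p(X\in F,\,Y=y)=\int_F f_y(x)\,dx,\qquad F\in\mathcal{B}(\R^d).
$$
Then $f:=\sum_y f_y$ is the density of $X$. For $\theta\in\R^M$ put $|\theta|:=\sum_y|\theta_y|$, and let $\mathbb{S}:=\{\theta\in\R_+^M:|\theta|=1\}$. The conditional law of $Y$ given $X=x$ is $\eta(x):=(f_y(x)/f(x))_{y\in M}\in\mathbb{S}$. The conditional law of $Y$ given $X\in F$ is denoted by $\eta(F)$. The quantity to be estimated is
$$
H(P):=H(Y|X)=\int_{\R^d} h(\eta(x))f(x)\,dx,\qquad h(\theta):=-\sum_{y\in M}\theta_y\log\theta_y .
$$
The risk of an estimate $T$ based on i.i.d. observations $(X_1,Y_1),\ldots,(X_n,Y_n)$ with law $P$ is
$$
\risk(T,P):=\|T-H(P)\|_2=\big(\e(T-H(P))^2\big)^{1/2}.
$$
We write $B(x,r)$ for a closed Euclidean ball and $V_d$ for the volume of the unit ball.

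Section 2 contains the main results, and Section 3 contains the auxiliary ones. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6. The lemmas are proved in the Appendix.

\section{Main results}

Let $\rho_{n,k,i}$ be the distance from $X_i$ to its $k$-th nearest neighbor among the other $X_j$. Let $\xi_{n,k,i}$ be the number of $j\neq i$ such that $\|X_j-X_i\|\leq\rho_{n,k,i}$ and $Y_j=Y_i$. The estimate of \cite{BK} is
$$
\ent:=\frac1n\sum_{i=1}^n\widehat H_{n,k,i},\qquad
\widehat H_{n,k,i}:=-\log\frac{\xi_{n,k,i}+1}{k}.
$$
We also consider a modification which ignores the neighbors when they are too distant:
\begin{equation}\label{mod}
\widetilde H_{n,k}:=\frac1n\sum_{i=1}^n\Big(I_i\widehat H_{n,k,i}+(1-I_i)\frac{\log m}{2}\Big),\qquad
I_i:=\ind\{\rho_{n,k,i}\leq n^{-1/(d+1)}\}.
\end{equation}
The sequence $k=k_n$ will satisfy
\begin{equation}\label{k}
\frac{\log k}{\log\log n}\to\infty,\qquad \frac{\log k}{\log n}\to\alpha\in[0,1).
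\end{equation}
This includes the choice $k\propto n^\alpha$, $0<\alpha<1$, of \cite{BK}.

Fix positive numbers $C_0$, $R_0$ and $p$. Denote by $A_Rg(x)$ the mean value of a function $g$ over $B(x,R)$.

\vskip0.2cm\noindent
{\bf Definition} (\cite{BK}). A function $g$ is {\it $C$-constricted} if $|g(x)-A_Rg(x)|\leq CR$ for almost all $x\in\R^d$ and all $R\in(0,R_0)$.
\vskip0.2cm

A Lipschitz function with constant $C$ is $C$-constricted. Let $\cC$ be the set of laws for which every $f_y$ is $C_0$-constricted. Let $\cC_+$ consist of those laws in $\cC$ for which every $f_y$ is positive almost everywhere. Put
$$
J(P):=\e|\log f(X)|^p,\qquad L_*:=\inf_{P\in\cC}J(P),\qquad \cP:=\{P\in\cC_+:J(P)\leq L\}.
$$
Theorems 1 and 2 of \cite{BK} concern the laws $P\in\cC_+$ with $J(P)<\infty$, for $p>1$ and $p>2$ respectively. The class $\cP$ is empty for $L<L_*$ and, by Lemma \ref{attach} below, nonempty for $L>L_*$. Throughout the paper $L\in(L_*,\infty)$. The parameters $d,m,C_0,R_0,p,L$ stay fixed as $n\to\infty$, and
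$$
\ell_n:=\frac{\log n}{d+1},\qquad b_n:=\frac{L-L_*}{\ell_n^{\,p}},\qquad
\cR_n:=\inf_T\sup_{P\in\cP}\risk(T,P),
$$
where the infimum is over all estimates.

\begin{thm}\label{th1}
One has
$$
\cR_n\sim\frac{\log m}{2}\,b_n,\qquad n\to\infty.
$$
If $k$ satisfies \eqref{k} with $\alpha=0$, then $\sup_{P\in\cP}\risk(\widetilde H_{n,k},P)\sim\cR_n$.
\end{thm}

Thus one estimate, for instance \eqref{mod} with $k=\lceil\exp\sqrt{\log n}\,\rceil$, attains the exact constant for all $C_0,R_0,p,L$.

To describe the risk of $\ent$, take $q\in(0,1)$ and let $B_q(x)$ be the smallest closed ball with center $x$ such that $\p(X\in B_q(x))=q$. Set $\overline\eta(x):=\eta(B_q(x))$ and
\begin{equation}\label{D}
D(P,q):=\int_{\R^d}\Big(\sum_{y\in M}\eta_y(x)\log\frac{\eta_y(x)}{\overline\eta_y(x)}\Big)f(x)\,dx,
\qquad \varkappa:=\sup_{P,\,q}D(P,q).
\end{equation}
The expression in parentheses is a Kullback -- Leibler divergence and hence is nonnegative. The supremum is over all $q\in(0,1)$ and all laws having densities, so $\varkappa$ depends only on $d$ and $m$. The strict kissing number $\tau_d$ is the largest number of unit vectors in $\R^d$ whose pairwise angles exceed $\pi/3$.

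\begin{thm}\label{th2}
If $k$ satisfies \eqref{k}, then
$$
\sup_{P\in\cP}\risk(\ent,P)\sim\sup_{P\in\cP}|\e\ent-H(P)|\sim\frac{\varkappa}{(1-\alpha)^p}\,b_n,\qquad n\to\infty.
$$
Moreover, with $\lambda:=\log((m-1)\tau_d)$,
\begin{equation}\label{kappa}
\max\Big\{\log m,\ \frac{\lambda(\lambda-\log\lambda)}{1+\lambda}\Big\}\leq\varkappa\leq1+\log(m\tau_d).
\end{equation}
\end{thm}

\begin{cor}\label{cor1}
Under \eqref{k}, the ratio of the maximal risk of $\ent$ over $\cP$ to $\cR_n$ converges to
$$
\frac{2\varkappa}{(1-\alpha)^p\log m}\geq\frac{2}{(1-\alpha)^p}.
$$
One has $\varkappa\sim\log(m\tau_d)$ as $m+d\to\infty$. For fixed $m,\alpha,p$, the limit of the ratio has exact order $d$ as $d\to\infty$.
\end{cor}

Suppose now that the density $f$ of $X$ is known. Put
$$
\cR_n(f):=\inf_T\ \sup\{\risk(T,P):P\in\cC_+,\ X\mbox{ has density }f\}.
$$
Let $\cR_n^\circ$ be the supremum of $\cR_n(f)$ over the densities of $X$ that occur in $\cP$. Introduce
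$$
\cE_K:=\min_{\deg Q\leq K}\ \max_{\theta\in\mathbb S}|h(\theta)-Q(\theta)|,\qquad K\geq1,
$$
where $Q$ runs over polynomials in $\theta$.

\begin{thm}\label{th3}
{\rm(i)} One has
$$
\cR_n^\circ\sim c^\circ b_n,\qquad c^\circ:=\max_{K\geq1}\Big(\frac{K}{K+1}\Big)^p\cE_K .
$$
{\rm(ii)} Let $f$ be a fixed, everywhere positive density with Lipschitz constant less than $C_0$. Assume that $\p(-\log f(X)>s)\sim\Lambda s^{-p}$ as $s\to\infty$, where $\Lambda>0$. Then
$$
\cR_n(f)\sim\frac{\Lambda}{\ell_n^{\,p}}\sum_{K=1}^\infty\cE_K\Big[\Big(\frac{K}{K+1}\Big)^p-\Big(\frac{K-1}{K}\Big)^p\Big].
$$
\end{thm}

\noindent{\bf Remark 1}. Comparing the center of $\mathbb S$ with its vertices shows that $\cE_1=\frac12\log m$. The numbers $\cE_K$ are positive and nonincreasing, and they tend to zero. Hence $c^\circ<\frac12\log m$, so knowledge of $f$ always improves the constant. It also follows that, as $p\to\infty$, one has $c^\circ\to0$ and the maximizing degree $K$ tends to infinity. An example for (ii) is a suitable dilation of the density proportional to $(e+\|x\|)^{-d}(\log(e+\|x\|))^{-p-1}$.

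\vskip0.2cm\noindent
{\bf Remark 2}. The following informal picture may help in reading the proofs. Where $f(x)\approx n^{-u/(d+1)}$, the vector $\eta$ can change completely over a distance comparable to $f(x)$. A cell of that size has probability about $n^{-u}$. For $u<1$ such a cell contains many observations. For $u>1$ it is usually empty, but some cells contain $K$ observations as long as $u<K/(K-1)$. If $f$ is known, these coincidences reveal the moments of $\eta$ up to order $K$. If $f$ is unknown, they can be masked by heavier cells of small total probability.

\section{Auxiliary results}

We call a quantity {\it negligible} if it is $o((\log n)^{-a})$ for every $a>0$, uniformly over the laws under consideration. Under \eqref{k}, $k^{-c}$ is negligible for each $c>0$. The letter $C$ denotes constants that depend neither on $n$ nor on the law. They may depend on auxiliary objects fixed before $n\to\infty$. Put $\psi(v):=v|\log v|^p$, $\psi(0):=0$, so that $J(P)=\int\psi(f)\,dx$.

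\begin{Lem}\label{reg}
There is $C_*=C_*(d,m,C_0,R_0)$ such that every $P\in\cC$ has continuous densities satisfying $f\leq C_*$ and
$$
\sum_{y\in M}|f_y(x)-f_y(x')|\leq\omega(r):=C_*r\log(1/r),\qquad \|x-x'\|\leq r\leq1/3 .
$$
If $f(x)>0$, then $|\eta(x')-\eta(x)|$ and $|\eta(F)-\eta(x)|$ are at most $2\omega(r)/f(x)$ for all $x'\in B(x,r)$ and $F\subset B(x,r)$ for which they are defined.
\end{Lem}

We always use these continuous versions. The next two lemmas show that exactly the amount $L-L_*$ of the logarithmic moment is available for the region of small density.

\begin{Lem}\label{budget}
{\rm(a)} Uniformly in $P\in\cP$, as $t\to0+$,
$$
|\log t|^p\,\p(f(X)\leq t)\leq\int_{\{f\leq t\}}\psi(f)\,dx\leq L-L_*+o(1).
$$
{\rm(b)} For each $\delta>0$ there is a law $G$ with $J(G)<L_*+\delta$ whose densities have compact supports and are $C_1$-constricted for some $C_1<C_0$.
\end{Lem}

Let $\Gamma$ be the product of the standard Gaussian law in $\R^d$ and the uniform law on $M$. Call $P$ {\it admissible} if $P^\varepsilon:=(1-\varepsilon)P+\varepsilon\Gamma\in\cP$ for all small $\varepsilon>0$. As $\varepsilon\to0$, one has $P^\varepsilon\to P$ in total variation, and $H(P^\varepsilon)\to H(P)$ by dominated convergence. Thus, for fixed $n$, the risk and the bias at $P^\varepsilon$ converge to those at $P$, uniformly over the estimates bounded by a given constant. Also, laws that share a density of $X$ still share one after mixing. Therefore, in all our lower bounds, a finite family of admissible laws may be treated as a subset of $\cP$.

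Let $v=(v_y)_{y\in M}$ have nonnegative Lipschitz components with compact supports. A {\it copy of $v$ at level $t$} is a measure on $\R^d\times M$ with densities
$$
t\,v_y\Big(\frac{x-x_0}{t\log n}\Big),\qquad y\in M,
$$
for some $x_0\in\R^d$. Its mass is $t^{d+1}(\log n)^d\int|v|\,dx$. Supports are always taken in $\R^d$.

\begin{Lem}\label{attach}
Fix $\delta\in(0,1)$, a finite set of functions $v$ as above and a sequence $t=t_n\to0$. There is a compactly supported law $G$ with the following property for all large $n$. Take finitely many copies at level $t$ of functions from this set, with supports disjoint from each other and from the support of $G$. If their sum $S$ has mass
$$
W\leq(1-\delta)(L-L_*)|\log t|^{-p},
$$
then the law $(1-W)G+S$ is admissible.
\end{Lem}

The following two statements control the logarithms in the nearest neighbor estimates.

\begin{Lem}\label{weak}
For every law with densities, every $q\in(0,1)$ and every $s>0$,
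$$\p(\overline\eta_Y(X)\leq s)\leq m\tau_d\,s.$$
\end{Lem}

\begin{Lem}\label{log}
Let $k\geq3$ and $\gamma\geq1$. Let $\zeta\in(0,1]$ and $\zeta'\in[1/k,2]$ be random variables, with $\p(\zeta\leq s)\leq As$ for all $s>0$. If an event $F$ satisfies $\|(\zeta'-\zeta)\ind_F\|_2\leq\gamma k^{-1/2}$, then
$$
\|(\log\zeta'-\log\zeta)\ind_F\|_2\leq C(A)\,\gamma\,k^{-1/6}\log k.
$$
\end{Lem}

The last two lemmas provide the minimax lower bounds. Two measures on $\R^M$ are called {\it $K$-matched} if every polynomial of degree at most $K$ has the same integral with respect to both. The total variation norm is denoted by $\|\cdot\|_{\rm var}$.

\begin{Lem}\label{priors}
For $j=1,\ldots,N$, let $\nu_{0,j},\nu_{1,j}$ be $K_j$-matched probability measures on a finite set $\Theta_j\subset\R^M$, where $K_j\geq1$. Let $S_j(\theta_j)$ be a signed measure depending affinely on $\theta_j$, with $\|S_j(\theta_j)\|_{\rm var}\leq\sigma_j\leq1/n$ on $\Theta_j$. Assume that, for all $\theta\in\prod_j\Theta_j$,
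$$P_\theta:=P_0+\sum_{j=1}^NS_j(\theta_j)$$
is a law, and remains a law when any one of the $S_j$ is omitted. Let $\mu_i$ and $s_i^2$ be the mean and the variance of $H(P_\theta)$ under $\Pi_i:=\bigotimes_j\nu_{i,j}$. Then every estimate $T$ with values in $[0,\log m]$ satisfies
$$
\max_{i=0,1}\int\risk(T,P_\theta)\,\Pi_i(d\theta)\geq\frac{|\mu_1-\mu_0|}{2}-\max_{i=0,1}s_i-\log m\sum_{j=1}^N(n\sigma_j)^{K_j+1}.
$$
\end{Lem}

Projection onto $[0,\log m]$ does not increase the risk, so the restriction on $T$ is harmless. Extend $h$ to $\R_+^M$ by $\Psi(\theta):=|\theta|\,h(\theta/|\theta|)$, $\Psi(0):=0$.

\begin{Lem}\label{pairs}
Let $K\geq1$ and $\varepsilon>0$.

{\rm(a)} There are finitely supported $K$-matched probability measures $\nu_0,\nu_1$ on $\mathbb S$ such that $\int h\,d(\nu_1-\nu_0)=2\cE_K$.

{\rm(b)} There are finitely supported $K$-matched probability measures $\nu_0,\nu_1$ on $\R_+^M$ such that $\int|\theta|\,d\nu_i=1$ and $\int\Psi\,d(\nu_1-\nu_0)\geq\log m-\varepsilon$.
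\end{Lem}

\section{Proof of Theorem \ref{th1}}

{\it Step 1. The upper bound.} Let \eqref{k} hold with $\alpha=0$, and put $r:=n^{-1/(d+1)}$. All the bounds up to and including \eqref{local} are uniform in $P\in\cC$.

Given $X_1=x$, the number of other observations in $B(x,r)$ is binomial with mean
$$
(n-1)V_dr^dA_rf(x)=(1-1/n)V_d\big(f(x)/r+O(1)\big).
$$
The equality $I_1=1$ means that this number is at least $k$. By the Markov and Chebyshev inequalities, respectively,
\begin{equation}\label{zones}
\p(I_1=1,\ f(X_1)<\sqrt k\,r)\leq Ck^{-1/2},\qquad \p(I_1=0,\ f(X_1)\geq k^2r)\leq Ck^{-2}.
\end{equation}

Put $\zeta_i:=\eta_{Y_i}(X_i)$ and $h_i:=h(\eta(X_i))$. Clearly, $\p(\zeta_i\leq s)\leq ms$. Given $X_1,\ldots,X_n$, the variables $-\log\zeta_i$ are independent, have means $h_i$ and have uniformly bounded second moments.

Consider the event $F:=\{I_1=1,\ f(X_1)\geq\sqrt k\,r\}$. Given $X_1,\ldots,X_n$ and $Y_1$, the variable $\xi_{n,k,1}$ is a sum of $k$ independent indicators. On $F$, Lemma \ref{reg} shows that their means differ from $\zeta_1$ by at most $2\omega(r)/(\sqrt k\,r)\leq Ck^{-1/2}\log n$. Hence Lemma \ref{log} applies with $\zeta=\zeta_1$, $\zeta'=(\xi_{n,k,1}+1)/k$ and $\gamma=C\log n$. On $\{I_1=1\}\setminus F$ we use \eqref{zones}, the inequality $|\widehat H_{n,k,1}|\leq\log k$ and the bound for the conditional second moment of $\log\zeta_1$. Together these give
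$$
\|I_1(\widehat H_{n,k,1}+\log\zeta_1)\|_2\leq Ck^{-1/6}(\log n)^2 .
$$
By the Minkowski inequality and conditional independence, for every Borel set $O\subset\R^d$,
\begin{equation}\label{local}
\Big\|\frac1n\sum_{i=1}^nI_i\ind_O(X_i)(\widehat H_{n,k,i}-h_i)\Big\|_2\leq Ck^{-1/6}(\log n)^2+Cn^{-1/2}.
\end{equation}

Now write
$$
\widetilde H_{n,k}-H(P)=\frac1n\sum_{i=1}^nI_i(\widehat H_{n,k,i}-h_i)+\frac1n\sum_{i=1}^n(h_i-H(P))+\frac1n\sum_{i=1}^n(1-I_i)\Big(\frac{\log m}2-h_i\Big).
$$
The first two terms have negligible $L^2$-norms. In the third one $|\frac12\log m-h_i|\leq\frac12\log m$, and \eqref{zones} yields
$$
\Big\|\frac1n\sum_{i=1}^n(1-I_i)\Big\|_2\leq\p(f(X)<k^2r)+n^{-1/2}+Ck^{-1}.
$$
Since $\alpha=0$, we have $-\log(k^2r)\sim\ell_n$. By Lemma \ref{budget}(a) the last probability is at most $(1+o(1))b_n$, uniformly on $\cP$. Thus
$$
\sup_{P\in\cP}\risk(\widetilde H_{n,k},P)\leq\Big(\frac{\log m}{2}+o(1)\Big)b_n .
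$$

{\it Step 2. The lower bound.} Fix finitely supported $K$-matched probability measures $\nu_0,\nu_1$ on $\R_+^M$ with $\int|\theta|\,d\nu_i=1$. We prove that
\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac{\cR_n}{b_n}\geq\frac12\Big(\frac K{K+1}\Big)^p\int\Psi\,d(\nu_1-\nu_0).
\end{equation}

Fix $u>(K+1)/K$, $\delta\in(0,1/2)$ and a Lipschitz probability density $\varphi$ on $\R^d$ with compact support. Set
$$
t:=n^{-u/(d+1)},\qquad\sigma:=n^{-u}(\log n)^d,\qquad N:=\lfloor(1-2\delta)u^{-p}b_n/\sigma\rfloor .
$$
Let $\Theta$ be the union of the supports of $\nu_0$ and $\nu_1$. Take the law $G$ given by Lemma \ref{attach} for the functions $\vartheta\varphi$, $\vartheta\in\Theta$. Choose $N$ centers so distant from each other and from the support of $G$ that copies at level $t$ placed there have the required disjoint supports. For $\theta\in\Theta^N$, let $P_\theta$ be the sum of $(1-W)G$ and the copies of $\theta_1\varphi,\ldots,\theta_N\varphi$ at these centers, where $W:=\sigma\sum_j|\theta_j|$. Note that $W\leq Cb_n<1$ for all $\theta$ when $n$ is large.

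This family has the form required in Lemma \ref{priors}. Here $P_0=G$, $\nu_{i,j}=\nu_i$, and $S_j(\theta_j)$ is the $j$-th copy minus $\sigma|\theta_j|G$, so we can take $\sigma_j=C\sigma$. Since $1+K(1-u)<0$, the sum
$$
\sum_{j=1}^N(n\sigma_j)^{K+1}\leq Cn(n\sigma)^K
$$
is negligible. The supports are disjoint, and $\eta$ is constant on each copy. Therefore
$$
H(P_\theta)=(1-W)H(G)+\sigma\sum_{j=1}^N\Psi(\theta_j).
$$
Under both priors, $W$ has mean $N\sigma$, and the variances of $W$ and $H(P_\theta)$ are at most $CN\sigma^2\leq C\sigma$. In particular,
$$
\mu_1-\mu_0=N\sigma\int\Psi\,d(\nu_1-\nu_0).
$$
By the Chebyshev inequality, $W\leq(1-\delta)u^{-p}b_n$ outside a set of negligible prior probability. For such $\theta$ the law $P_\theta$ is admissible by Lemma \ref{attach}. The remaining $\theta$ contribute a negligible amount to the integrals in Lemma \ref{priors}, because the risk is at most $\log m$. Hence
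$$
\cR_n\geq\frac{(1-2\delta)b_n}{2u^p}\int\Psi\,d(\nu_1-\nu_0)-o(b_n).
$$
Letting $\delta\to0$ and $u\to(K+1)/K$ gives \eqref{lower}.

Finally, apply \eqref{lower} to the measures of Lemma \ref{pairs}(b), and let $\varepsilon\to0$ and $K\to\infty$. We obtain $\liminf\cR_n/b_n\geq\frac12\log m$. Together with Step 1 this proves the theorem. $\square$

\section{Proof of Theorem \ref{th2}}

{\it Step 1. Bounds for $\varkappa$.} Put $\zeta:=\overline\eta_Y(X)$. By Lemma \ref{weak},
$$
D(P,q)=\e\log(1/\zeta)-H(P)\leq\int_0^\infty\min\{1,m\tau_de^{-s}\}\,ds=1+\log(m\tau_d).
$$
If the $f_y$ have disjoint supports and equal integrals, then $H(P)=0$ and $\zeta\leq1/(mq)$. Letting $q\to1$ gives $\varkappa\geq\log m$.

Next take $\tau_d$ unit vectors with pairwise distances greater than $1$. Place balls of a small radius $\varepsilon$ at these points and at the origin. Spread mass $q$ over the central ball and give it one value of $Y$. Split each outer ball into $m-1$ parts of equal volume. Give these parts the other values of $Y$, and mass $(1-q)/((m-1)\tau_d)$ each. For $x$ in an outer ball, $B(x,1+2\varepsilon)$ contains the central ball and misses the other outer balls. So $B_q(x)$ misses them too, and
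$$
D(P,q)\geq(1-q)\log\frac{q(m-1)\tau_d}{1-q}.
$$
The choice $q=1/(1+\lambda)$ completes the proof of \eqref{kappa}.

{\it Step 2. Reduction to $D(P,q)$.} From now on $q:=k/(n-1)$. Given $(X_1,Y_1)=(x,y)$, let $N'$ be the number of $j\geq2$ with $X_j\in B_q(x)$, and let $N''$ count those of them with $Y_j=y$. These are binomial variables with means $k$ and $k\overline\eta_y(x)$ and variances at most $k$. The balls $B_q(x)$ and $B(x,\rho_{n,k,1})$ are nested, and the second one a.s. contains exactly $k$ of the other observations. Hence $|\xi_{n,k,1}-N''|\leq|N'-k|$, and
$$
\Big\|\frac{\xi_{n,k,1}+1}{k}-\overline\eta_{Y_1}(X_1)\Big\|_2\leq\frac3{\sqrt k}.
$$
Lemmas \ref{weak} and \ref{log} now give $\|\widehat H_{n,k,i}+\log\overline\eta_{Y_i}(X_i)\|_2\leq Ck^{-1/6}\log k$. The variables $-\log\overline\eta_{Y_i}(X_i)$ are i.i.d. with mean $H(P)+D(P,q)$, and their variance is bounded by Lemma \ref{weak}. Thus, for every law with densities,
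$$
\|\ent-H(P)-D(P,q)\|_2\leq Ck^{-1/6}\log k .
$$
So both the risk and the bias differ from $D(P,q)$ by negligible quantities.

{\it Step 3. The upper bound.} Let $P\in\cP$. Fix $\varepsilon\in(0,1)$ and put $r:=q^{1/(d+1)}$, $t:=r^{1-\varepsilon}$. For large $n$ one has $\omega(r)\leq t/2$. By Lemma \ref{reg}, a ball $B$ of radius $r/2$ containing a point at which $f\geq t$ satisfies
\begin{equation}\label{ball}
\p(X\in B)\geq V_d(r/2)^d\,t/2>q .
\end{equation}

If $f(x)\geq t$, then \eqref{ball} gives $B_q(x)\subset B(x,r)$. Hence $|\overline\eta(x)-\eta(x)|\leq\gamma_n:=2\omega(r)/t$, and $\gamma_n$ is negligible. The part of the integral \eqref{D} over $\{f\geq t\}$ is therefore at most
$$
\e\log(1+\gamma_n/\zeta)\leq\sqrt{\gamma_n}\,\e\zeta^{-1/2}\leq C\sqrt{\gamma_n},
$$
by Lemma \ref{weak}.

Now let $f(x)<t$. We claim that $B_q(x)\subset O:=\{f<2t\}$. Indeed, if $x'\in B_q(x)$ and $f(x')\geq2t$, then $\|x-x'\|>r$ by Lemma \ref{reg}. Then $B_q(x)$ contains a ball of radius $r/2$ that contains $x'$, contrary to \eqref{ball}.

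Put $w:=\p(X\in O)$. The set $O$ has infinite volume and contains a ball of probability $q$, and $f>0$ a.e. Hence $w>q$. Let $P'$ be the law $P$ conditioned on $X\in O$. At points with $f(x)<t$, the pairs $(P,q)$ and $(P',q/w)$ give the same ball, the same $\eta(x)$ and the same $\overline\eta(x)$. Since the integrand in \eqref{D} is nonnegative, the part of the integral over $\{f<t\}$ is at most $wD(P',q/w)\leq\varkappa w$.

We have $|\log(2t)|\sim(1-\varepsilon)(1-\alpha)\ell_n$. Apply Lemma \ref{budget}(a) to $w$ and let $\varepsilon\to0$. This gives
$$
\limsup_{n\to\infty}\ \sup_{P\in\cP}D(P,q)/b_n\leq\varkappa(1-\alpha)^{-p}.
$$

{\it Step 4. The lower bound.} First we show that $D(\cdot,q_0)$ is lower semicontinuous in total variation for each $q_0\in(0,1)$. For two laws $P,P'$, the corresponding balls $B_{q_0}(x)$ are nested, and their $P$-probabilities differ by at most $\|P-P'\|_{\rm var}$. So the two values of $\overline\eta_y(x)$ differ by at most $2\|P-P'\|_{\rm var}/q_0$. Any sequence converging in total variation has a subsequence along which the densities converge a.e. The claim now follows from the Fatou lemma and the lower semicontinuity of the Kullback -- Leibler divergence.

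Consequently, for each $\delta\in(0,1)$ there are $q_0\in(0,1)$ and a law $P'$ with Lipschitz compactly supported densities $v=(v_y)$ such that $D(P',q_0)\geq(1-\delta)\varkappa$. Define $t$ by $t^{d+1}(\log n)^d=q/q_0$. Then $|\log t|\sim(1-\alpha)\ell_n$, and a copy of $v$ at level $t$ has mass $q/q_0$. Take as many copies as Lemma \ref{attach} allows. Since $q$ is negligible, their total mass is
$$W\sim(1-\delta)(1-\alpha)^{-p}b_n.$$
Place them so that the distances between all the supports, including that of $G$, exceed the diameter of one copy. Let $P$ be the resulting admissible law.

For $x$ in a copy, the radius of $B_q(x)$ is at most the diameter of the copy. So this ball meets no other component of $P$, and it is the rescaled ball for the pair $(P',q_0)$. Hence
$$
D(P,q)\geq W\,D(P',q_0)\geq\big((1-\delta)^2+o(1)\big)\varkappa(1-\alpha)^{-p}b_n .
$$
As $\delta$ is arbitrary, Steps 2--4 prove the theorem. $\square$

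\vskip0.2cm
{\it Proof of Corollary \ref{cor1}}. The value of the limit and the inequality follow from Theorems \ref{th1} and \ref{th2}. We recall the classical bounds $(2/\sqrt3)^d\leq\tau_d\leq3^d$. For the upper one, the balls of radius $1/2$ around the unit vectors are disjoint and lie in $B(0,3/2)$. For the lower one, the closed caps of angular radius $\pi/3$ around a maximal system cover the sphere, and the cone joining the origin to such a cap lies in a ball of radius $\sqrt3/2$. Thus $\log\tau_d$ has order $d$, and $\lambda\to\infty$ as $m+d\to\infty$. Since $0\leq\log(m\tau_d)-\lambda\leq\log2$, the remaining assertions follow from \eqref{kappa}. $\square$

\section{Proof of Theorem \ref{th3}}

Put $U(x):=-\log f(x)/\ell_n$, so that $f(x)=n^{-U(x)/(d+1)}$. We write $U$ for $U(X)$ under the signs of probability and expectation.

{\it Step 1. An estimate that uses $f$.} Let $P\in\cC_+$. Fix an integer $K_0\geq2$ and $\varepsilon\in(0,1/(2d+4))$. Set
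$$
u_1:=\infty,\qquad u_K:=\frac K{K-1}-(d+2)\varepsilon\quad(2\leq K\leq K_0),\qquad u_{K_0+1}:=\frac12 .
$$
Split $\R^d$ into the known sets $O_0:=\{U\leq1/2\}$ and $O_K:=\{u_{K+1}<U\leq u_K\}$, $1\leq K\leq K_0$. We estimate each $H_K:=\int_{O_K}h(\eta)f\,dx$ separately.

Take $k$ and $I_i$ as in Step 1 of Section 4, and put
$$T_0:=\frac1n\sum_{i=1}^nI_i\ind_{O_0}(X_i)\widehat H_{n,k,i}.$$
For large $n$ one has $f\geq k^2n^{-1/(d+1)}$ on $O_0$. So $\|T_0-H_0\|_2$ is negligible by \eqref{zones} and \eqref{local}. The known number $T_1:=\frac12\p(X\in O_1)\log m$ satisfies $|T_1-H_1|\leq\cE_1\p(X\in O_1)$.

Let $2\leq K\leq K_0$ and $t:=n^{-u_K/(d+1)}$. Then $f\geq t$ on $O_K$. Partition $\R^d$ into cubes with side $tn^{-\varepsilon}$. By Lemma \ref{reg}, for large $n$ each cube meeting $O_K$ has probability at least $\frac12t^{d+1}n^{-d\varepsilon}$. Call the intersection $F$ of a cube with $O_K$ a {\it cell} if
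$$
\pi_F:=\p(X\in F)\geq\pi_*:=t^{d+1}n^{-(d+1)\varepsilon}=n^{\varepsilon-K/(K-1)}.
$$
The part of $O_K$ not covered by cells has probability at most $2n^{-\varepsilon}$. For $x$ in a cell $F$, Lemma \ref{reg} gives $|\eta(F)-\eta(x)|\leq Cn^{-\varepsilon}\log n$.

Let $Q$ be a polynomial attaining $\cE_K$. Since $\sum_y\theta_y=1$ on $\mathbb S$, it can be written there as
$$Q(\theta)=\sum_{y_1,\ldots,y_K\in M}a(y_1,\ldots,y_K)\,\theta_{y_1}\cdots\theta_{y_K}$$
with a symmetric function $a$. Let $T_K$ be the U-statistic of order $K$ with the kernel
$$
a(y_1,\ldots,y_K)\sum_F\pi_F^{1-K}\,\ind\{x_1,\ldots,x_K\in F\},
$$
where the sum is over the cells. Then
$$
\e T_K=\sum_F\pi_FQ(\eta(F))=\int_{O_K}Q(\eta)f\,dx+O(n^{-\varepsilon}\log n).
$$
The last integral differs from $H_K$ by at most $\cE_K\p(X\in O_K)$. The conditional expectation of the kernel given its first $l$ arguments is bounded in absolute value by $C\sum_F\pi_F^{1-l}\ind\{x_1,\ldots,x_l\in F\}$. Its second moment is therefore at most $C\sum_F\pi_F^{2-l}\leq C\pi_*^{1-l}$. By Hoeffding's formula \cite{Hoe}, the variance of $T_K$ is at most a constant times the sum of these second moments with weights $n^{-l}$. Thus
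$$
{\rm var}\,T_K\leq C\sum_{l=1}^Kn^{-l}\pi_*^{1-l}\leq C\big(n^{-1}+n^{-(K-1)\varepsilon}\big),
$$
because the summands form a geometric progression.

The estimate $T_0+\ldots+T_{K_0}$ shows that, uniformly in $f$,
\begin{equation}\label{known}
\cR_n(f)\leq\sum_{K=1}^{K_0}\cE_K\,\p(u_{K+1}<U\leq u_K)+\mbox{a negligible term}.
\end{equation}

{\it Step 2. Proof of} (i). Choose $K_0$ so that $2^p\cE_{K_0}\leq c^\circ$, and put $c:=1-(d+2)\varepsilon$. For $1\leq K<K_0$ one has $U\geq c(K+1)/K$ on $O_K$, so $\cE_K\leq c^\circ(U/c)^p$ there. The same inequality holds for $K=K_0$, because $U>1/2$ on $O_{K_0}$. By Lemma \ref{budget}(a), the sum in \eqref{known} is at most
$$
c^\circ c^{-p}\,\e\big(U^p\ind\{U>1/2\}\big)\leq c^\circ c^{-p}(1+o(1))\,b_n ,
$$
uniformly on $\cP$. Letting $\varepsilon\to0$ gives $\limsup\cR_n^\circ/b_n\leq c^\circ$.

For the lower bound, use the measures of Lemma \ref{pairs}(a) in Step 2 of Section 4. Now $|\theta_j|=1$ for all $j$, so all the laws $P_\theta$ have the same density of $X$. Hence \eqref{lower} holds with $\cR_n^\circ$ in place of $\cR_n$, and its right-hand side equals $(K/(K+1))^p\cE_K$. Maximizing over $K$ proves (i).

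{\it Step 3. Proof of} (ii). By assumption,
\begin{equation}\label{tail}
\p(U>u)\sim\Lambda\,\ell_n^{-p}u^{-p},\qquad u>0 .
\end{equation}
Insert this in \eqref{known}, let $\varepsilon\to0$ and then $K_0\to\infty$. Since $2^p\cE_{K_0}\to0$, we get the required upper bound.

For the lower bound fix $K_0$. For $1\leq K\leq K_0$ consider the disjoint intervals $\Delta_K:=(\frac{K+1}K,\frac K{K-1})$, with $\Delta_1=(2,\infty)$. Fix compact intervals $\Delta_K'\subset\Delta_K$ and Lipschitz functions $\chi_K:\R\to[0,1]$ that equal $1$ on $\Delta'_K$ and have compact supports in $\Delta_K$. Let $a_K>(K+1)/K$ be the smallest point of the support of $\chi_K$, and put $t_K:=n^{-a_K/(d+1)}$. Note that $f\leq t_K$ wherever $\chi_K(U)>0$.

For each $K$ take a grid of cubes with side $t_K(\log n)^2$. To each of its cubes $F$ assign the function
$$
\beta(x):=\chi_K(U(x))\min\Big\{1,\ \frac{{\rm dist}(x,\R^d\setminus F)}{t_K\log n}\Big\}.
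$$
Under a uniform random shift of the grid, a given point lies within distance $t_K\log n$ of the boundary of its cube with probability at most $2d/\log n$. So the grid can be chosen in such a way that
\begin{equation}\label{shift}
\p(U\in\Delta_K,\ \beta(X)<1\mbox{ for all }F)\leq\p(U\in\Delta_K\setminus\Delta'_K)+\frac{2d}{\log n}\,\p(U\in\Delta_K).
\end{equation}
A Lipschitz density tends to zero at infinity. Hence only finitely many of the functions $\beta$ are nonzero. Denote them by $\beta_1,\ldots,\beta_N$, and let $K_j$ be the value of $K$ belonging to $\beta_j$. The sets $\{\beta_j>0\}$ are disjoint, and
$$
w_j:=\p(\beta_j(X)>0)\leq n^{-a_{K_j}}(\log n)^{2d}.
$$

For $\theta\in\mathbb S^N$ define $P_\theta$ by
$$
f_y:=f\cdot\Big(\frac1m+\sum_{j=1}^N\beta_j\Big(\theta_{j,y}-\frac1m\Big)\Big).
$$
Under each of these laws $X$ has density $f$. Almost everywhere $f\|\nabla U\|\leq C_0/\ell_n$, and therefore $f\|\nabla\beta_j\|\leq C/\log n$. So for large $n$ all the $f_y$ are Lipschitz with constant less than $C_0$. They become positive after mixing with an arbitrarily small amount of the law with densities $f/m$. This keeps the density of $X$, so, as in Section 3, the laws $P_\theta$ can be used to bound $\cR_n(f)$ from below.

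Apply Lemma \ref{priors} with $\sigma_j=2w_j$, taking for $\nu_{0,j},\nu_{1,j}$ the $K_j$-matched measures of Lemma \ref{pairs}(a). Since $\sum_jw_j\leq1$, the quantity
$$
\sum_{j=1}^N(n\sigma_j)^{K_j+1}\leq2n\max_{K\leq K_0}\big(2n^{1-a_K}(\log n)^{2d}\big)^K
$$
is negligible. Up to a constant, $H(P_\theta)$ is a sum of independent terms with values in $[0,w_j\log m]$, so $s_0$ and $s_1$ are negligible too. Where $\beta_j=1$, the two prior means of $h(\eta(x))$ differ by $2\cE_{K_j}\leq\log m$. Where all the $\beta_j$ vanish they coincide, and elsewhere they differ by at most $\log m$. By \eqref{tail} and \eqref{shift},
$$
\frac{\mu_1-\mu_0}2\geq\sum_{K=1}^{K_0}\Big(\cE_K\,\p(U\in\Delta_K)-\p(U\in\Delta_K\setminus\Delta_K')\log m\Big)-o(\ell_n^{-p}).
$$
Multiply by $\ell_n^{\,p}$ and let $n\to\infty$, using \eqref{tail}. Then let $\Delta'_K$ increase to $\Delta_K$, and finally let $K_0\to\infty$. This gives the required lower bound. $\square$

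\section*{Appendix}

{\it Proof of Lemma \ref{reg}}. Let $g:=f_y$ and $r_j:=2^{-j}\min\{R_0/2,1\}$, $j\geq0$. Almost everywhere $g\leq(V_dr_0^d)^{-1}+C_0r_0$. The set $B(x,R)\setminus B(x',R)$ has volume at most $dV_dR^{d-1}\|x-x'\|$. So for a bounded function $\varphi$, the function $A_R\varphi$ is Lipschitz with constant $2d\|\varphi\|_\infty/R$.

Put $g_j:=A_{r_j}A_{r_j}g$. Then $\|g-g_j\|_\infty\leq2C_0r_j$, so $g$ has a continuous version. The averaging operators commute, and hence
$$
g_j-g_{j-1}=(A_{r_j}+A_{r_{j-1}})(A_{r_j}-A_{r_{j-1}})g,\qquad\|(A_{r_j}-A_{r_{j-1}})g\|_\infty\leq3C_0r_j .
$$
Thus $g_j-g_{j-1}$ is Lipschitz with constant $9dC_0$, and $g_j$ is Lipschitz with constant $C(j+1)$. Take the smallest $j$ with $r_j\leq r$. For $\|x-x'\|\leq r\leq1/3$ we get
$$|g(x)-g(x')|\leq4C_0r+C(j+1)r\leq Cr\log(1/r).$$
The last assertion follows from the inequality $\big|a/|a|-b/|b|\big|\leq2|a-b|/|b|$. It is applied to $b=(f_y(x))_y$, with $a$ equal either to $(f_y(x'))_y$ or to the vector of mean values of the $f_y$ over $F$. $\square$

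\vskip0.2cm
{\it Proof of Lemma \ref{budget}}. Let $P\in\cC$ and $J(P)\leq L$. Fix $s\in(0,e^{-p})$ so small that $L|\log s|^{-p}<1/2$. The set $F:=\{f\geq s\}$ has probability at least $1-L|\log s|^{-p}$. By Lemma \ref{reg} there is $r=r(s)>0$ such that $f\geq s/2$ on $B(x,r)$ for all $x\in F$. So a maximal $2r$-separated subset of $F$ has at most $2/(sV_dr^d)$ points. Consequently, the function
$$\chi(x):=\max\{0,\,1-s\,{\rm dist}(x,F)\}$$
has compact support, whose volume is bounded by a number $V(s)$ not depending on $P$. Since $0\leq\chi\leq1$ and $\chi$ is Lipschitz with constant $s$, each $\chi f_y$ is $(C_0+sC_*)$-constricted.

Put
$$
w:=\int\chi f\,dx,\qquad c:=\frac{C_0}{C_0+2sC_*},\qquad g_y(x):=c\,(\chi f_y)\big((cw)^{1/d}x\big).
$$
The $g_y$ are the densities of a compactly supported law $G$. Since $cw\leq1$, they are $C_1$-constricted with $C_1=c(C_0+sC_*)<C_0$.

The function $\psi$ increases on $[0,e^{-p}]$, and $\chi=1$ on $F$. Hence $\psi(\chi f)\leq\psi(f)$ everywhere. For $t<s$ we also have $\psi(\chi f)\leq\psi(t)\ind\{\chi>0\}$ on $\{f\leq t\}$. As $s\to0$, one has $c\to1$ and $w\to1$ uniformly in $P$. Use the inequality $|a+b|^p\leq(1+\gamma)|a|^p+C(\gamma,p)|b|^p$, valid for each $\gamma>0$. It gives
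$$
J(G)=\frac1w\int\chi f\,|\log(\chi f)+\log c|^p\,dx\leq\int\psi(\chi f)\,dx+\varepsilon(s),
$$
where $\varepsilon(s)$ does not depend on $P$ and tends to $0$ as $s\to0$. In particular, $J(G)\leq J(P)+\varepsilon(s)$. Taking $J(P)$ close to $L_*$ proves (b). Further,
$$
L_*\leq J(G)\leq L-\int_{\{f\leq t\}}\psi(f)\,dx+V(s)\psi(t)+\varepsilon(s).
$$
Let $t\to0$ and then $s\to0$. This proves the second inequality in (a). The first one is obvious for $t<1$. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{attach}}. Take $G$ from Lemma \ref{budget}(b) with $J(G)<L_*+\delta(L-L_*)/2$. Let $g$ be the corresponding density of $X$, and put $P:=(1-W)G+S$. The copies have disjoint supports, so the densities of $S$ are Lipschitz with constant $C/\log n$. Hence for large $n$ the densities of $P$ are $C_2$-constricted with some $C_2<C_0$.

A copy of $v$ contributes to $J(P)$ the amount
$$t^{d+1}(\log n)^d\int|v|\,\big|\log t+\log|v|\big|^p\,dx.$$
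By dominated convergence this is its mass multiplied by $(1+o(1))|\log t|^p$. Also $\int\psi((1-W)g)\,dx\to J(G)$, because $W\to0$. Thus
$$
J(P)\leq J(G)+(1-\delta)(L-L_*)+o(1)<L
$$
for large $n$. The densities of $P^\varepsilon$ are positive, and for small $\varepsilon$ they are $C_0$-constricted. Finally, $J(P^\varepsilon)\to J(P)$ by dominated convergence, since $P$ has bounded densities with compact supports. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{weak}}. The radius $\rho(x)$ of $B_q(x)$ is positive and $1$-Lipschitz. Fix $y\in M$ and a compact set $F\subset\{x:\overline\eta_y(x)\leq s\}$. Choose points $x_1,x_2,\ldots$ successively, as long as possible, so that $x_j$ maximizes $\rho$ on the compact set $F\setminus\bigcup_{i<j}B_i$. Here $B_i$ is the interior of $B_q(x_i)$. Then $\|x_i-x_j\|\geq\max\{\rho(x_i),\rho(x_j)\}$ for $i\neq j$.

If $z\in B_i\cap B_j$, then $\|x_i-x_j\|$ is strictly greater than both $\|x_i-z\|$ and $\|x_j-z\|$. So the vectors $x_i-z$ and $x_j-z$ are nonzero and form an angle greater than $\pi/3$. Hence no point lies in more than $\tau_d$ of the balls. Each ball has probability $q$, so the procedure stops after at most $\tau_d/q$ steps, and then the balls cover $F$. Therefore
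$$\p(X\in F,\,Y=y)\leq(\tau_d/q)\,sq=\tau_ds.$$
It remains to take the supremum over $F$ and to sum over $y$. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{log}}. Put $s:=k^{-1/3}$. On $\{\zeta>s\}$ one has
$$|\log\zeta'-\log\zeta|\leq2s^{-1}|\zeta'-\zeta|\log k.$$
For $\zeta'\geq\zeta/2$ this follows from the mean value theorem. For $\zeta'<\zeta/2$ the left-hand side is at most $\log k$, while $|\zeta'-\zeta|\geq s/2$. So the event $F\cap\{\zeta>s\}$ contributes at most $2\gamma k^{-1/6}\log k$ to the norm. Next, $|\log\zeta'|\leq\log k$, and integration of the tail bound gives $\e((\log\zeta)^2\ind\{\zeta\leq s\})\leq CAs(\log k)^2$. So the event $\{\zeta\leq s\}$ contributes at most $C\sqrt{As}\,\log k$. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{priors}}. Let $\overline P_i:=\int P_\theta^{\otimes n}\,\Pi_i(d\theta)$. We replace $\nu_{0,j}$ by $\nu_{1,j}$ for one index $j$ at a time. With the other coordinates fixed, write $P_\theta=P'+S_j(\theta_j)$, where $P'$ is a law, and expand the $n$-th tensor power. A term with $l$ factors $S_j(\theta_j)$ is a polynomial of degree at most $l$ in $\theta_j$, and its norm is at most $\sigma_j^l$. The terms with $l\leq K_j$ have equal averages under $\nu_{0,j}$ and $\nu_{1,j}$. Hence
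$$
\|\overline P_1-\overline P_0\|_{\rm var}\leq2\sum_{j=1}^N\sum_{l>K_j}\frac{(n\sigma_j)^l}{l!}\leq2\sum_{j=1}^N(n\sigma_j)^{K_j+1}.
$$
Since $|T-\mu_1|\leq\log m$, the triangle inequality gives
$$
\int|T-\mu_0|\,d\overline P_0+\int|T-\mu_1|\,d\overline P_1\geq|\mu_1-\mu_0|-\|\overline P_1-\overline P_0\|_{\rm var}\log m .
$$
It remains to note that $\int\risk(T,P_\theta)\,\Pi_i(d\theta)\geq\int|T-\mu_i|\,d\overline P_i-s_i$. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{pairs}}. (a) This is the standard duality argument, cf. \cite{LNS}, \cite{CL}. By the Hahn -- Banach and Riesz theorems there is a signed measure $\nu$ on $\mathbb S$ of norm $1$ which annihilates the polynomials of degree at most $K$ and satisfies $\int h\,d\nu=\cE_K$. Then $\nu_1:=2\nu^+$ and $\nu_0:=2\nu^-$ are $K$-matched probability measures. By the Carath\'eodory theorem, each can be replaced by a finitely supported measure with the same integrals of $h$ and of these polynomials.

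(b) Let $e_y$, $y\in M$, be the basis vectors of $\R^M$. For small $s>0$, let $\alpha_0$ be the uniform law on the points $se_y$, and let $\alpha_1$ be the unit mass at their barycenter. Then
$$\int|\theta|\,d\alpha_i=s,\qquad\int\Psi\,d(\alpha_1-\alpha_0)=s\log m.$$
Let $Q_z$ be the Lagrange basis polynomials of the grid $\{0,\ldots,K\}^M$. Define a signed measure $\beta$ on this grid by $\beta(\{z\}):=\int Q_z\,d(\alpha_1-\alpha_0)$. The measures $\alpha_0$ and $\alpha_1$ are $1$-matched, so $\|\beta\|_{\rm var}=O(s^2)$ as $s\to0$.

Every polynomial $Q$ of degree at most $K$ equals $\sum_zQ(z)Q_z$, and therefore $\int Q\,d\beta=\int Q\,d(\alpha_1-\alpha_0)$. Thus $\nu_0:=\alpha_0+\beta^+$ and $\nu_1:=\alpha_1+\beta^-$ are $K$-matched, and
$$
\frac{\int\Psi\,d(\nu_1-\nu_0)}{\int|\theta|\,d\nu_0}=\frac{s\log m+O(s^2)}{s+O(s^2)}\to\log m,\qquad s\to0 .
$$
Divide both measures by their common total mass, and dilate $\R_+^M$ so that $\int|\theta|\,d\nu_i=1$. These operations preserve the matching. They also preserve the ratio above, since $\Psi$ is homogeneous of degree one. $\square$

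\begin{thebibliography}{99}
\small

\bibitem{Aldaz} J.M. Aldaz. Kissing numbers and the centered maximal operator. {\it J. Geom. Anal.} {\bf 31} (2021).

\bibitem{AK} A. Antos, I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. {\it Random Structures Algorithms} {\bf 19} (2001), 163--193.

\bibitem{Bek} A. Beknazaryan, X. Dang, H. Sang. On mutual information estimation for mixed-pair random variables. arXiv:1812.10741.

\bibitem{BS} T.B. Berrett, R.J. Samworth. Efficient functional estimation and the super-oracle phenomenon. {\it Ann. Statist.} {\bf 51} (2023); arXiv:1904.09347.

\bibitem{BK} A. Bulinski, A. Kozhevin. Statistical estimation of conditional Shannon entropy. {\it ESAIM Probab. Stat.} {\bf 23} (2019); arXiv:1804.08741.

\bibitem{CL} T.T. Cai, M.G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} {\bf 39} (2011), 1012--1041.

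\bibitem{Cohen} D. Cohen, A. Kontorovich, A. Koolyk, G. Wolfer. Dimension-free empirical entropy estimation. {\it Advances in Neural Information Processing Systems} {\bf 34} (2021).

\bibitem{Dai} F. Dai, A. Gogatishvili, D. Yang, W. Yuan. Characterizations of Besov and Triebel--Lizorkin spaces via averages on balls. {\it J. Math. Anal. Appl.} {\bf 433} (2016).

\bibitem{Gao} W. Gao, S. Kannan, S. Oh, P. Viswanath. Estimating mutual information for discrete-continuous mixtures. arXiv:1709.06212.

\bibitem{HJWW} Y. Han, J. Jiao, T. Weissman, Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. {\it Ann. Statist.} {\bf 48} (2020); arXiv:1711.02141.

\bibitem{Hoe} W. Hoeffding. A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} {\bf 19} (1948), 293--325.

\bibitem{JGH} J. Jiao, W. Gao, Y. Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. arXiv:1711.08824.

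\bibitem{JVHW} J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. {\it IEEE Trans. Inform. Theory} {\bf 61} (2015), 2835--2885.

\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} {\bf 113} (1999), 221--253.

\bibitem{Moon} K.R. Moon, K. Sricharan, A.O. Hero III. Ensemble estimation of generalized mutual information with applications to genomics. arXiv:1701.08083.

\bibitem{WY} Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\it IEEE Trans. Inform. Theory} {\bf 62} (2016), 3702--3720.

\bibitem{ZL} P. Zhao, L. Lai. Analysis of KNN information estimators for smooth distributions. arXiv:1810.11571.

\end{thebibliography}

\end{document}
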